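# A SHORT PROOF AND A CORRECTION OF THE LOCAL CONVERGENCE THEOREM FOR THE NEWTON-POTRA SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence of the Newton-Potra solver, for differentiable operators under Lipschitz conditions, is derived from one identity, which gives both the invertibility of the iteration operator and the error estimate. The theorem of Argyros, Shakhno, Shunkin and Yarmola is recovered, with its published radius and estimate, for scalar equations, for divided differences that are integral means of the derivative, and under simple inequalities between the constants. For arbitrary divided differences the published estimate is false, as an example in the plane shows. In that generality we prove the theorem with one constant corrected.

**MSC 2010.** 65H10, 65J15, 49M15.

**Keywords.** nonlinear equation, Newton-Potra solver, local convergence, order of convergence, divided difference.

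## 1. INTRODUCTION

Let $F$ and $Q$ map an open convex subset $D$ of a Banach space $E_1$ into a Banach space $E_2$. We seek a solution $x_*$ of

$$H(x)\equiv F(x)+Q(x)=0. \tag{1}$$

Newton's solver [2] evaluates a derivative at every step. Traub [3] replaced the derivative, in the scalar case, by a combination of three divided differences and obtained the order $1.839\ldots$ Potra [4] carried this solver over to Banach spaces, and its convergence was later studied under weaker conditions in [5, 6]. A scalar analysis for any number of nodes is given by Sidi [7].

Shakhno, Babjak and Yarmola [8] treated $F$ as in Newton's solver and $Q$ as in Potra's:

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad n\ge 0,\\ A_n&=F'(x_n)+Q(x_n,x_{n-1})+Q(x_{n-2},x_n)-Q(x_{n-2},x_{n-1}).\end{aligned}\tag{2}$$

Our subject is the theorem of Argyros, Shakhno, Shunkin and Yarmola [1, Theorem 3] on the convergence ball and the error of (2). Their semi-local theorem is a separate result and is not treated here.

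The proof in [1] expands $A_n$ twice: about $x_*$ to invert it, and about $x_n$ to bound the error. The error analysis in [7] also expands about $x_n$. We observe that the first expansion already gives the error. The second can therefore be dropped, and two of the eight Lipschitz conditions leave the convergence proof with it.

The theorem cannot be proved exactly as printed, because its error estimate is false for some divided differences. Only one constant, $p_*=c+d$, has to be changed. In the notation of [1], recalled below, and for balls contained in $D$, we prove the following.

- Under the hypotheses of [1], the theorem holds with $p_*=b$.
- It holds as printed if $b\le c+d$, if the equation is scalar, or if the divided difference is the integral mean of $Q'$.
- With $p_*=c+d$ it always holds on the ball of radius $\min\{r_*,\max\{c,d\}/q_*\}$, and the estimate can fail on every larger ball.

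Section 2 contains the proofs and the comparison with earlier results. Section 3 gives the counterexample, and Section 4 the conclusions.

## 2. LOCAL CONVERGENCE OF SOLVER (2)

As in the local analysis of [1], both $F$ and $Q$ are Fréchet differentiable. We write $U(x_*,r)=\{x:\|x-x_*\|<r\}$ and $e_n=\|x_n-x_*\|$. A radius whose denominator vanishes is read as $+\infty$.

**Definition 1.** A divided difference of order one is a family of bounded linear operators $Q(x,y):E_1\to E_2$, $x,y\in D$, with

$$Q(x,y)(x-y)=Q(x)-Q(y),\qquad Q(x,x)=Q'(x).$$

**Definition 2.** A divided difference of order two is a family of bounded linear operators $Q(x,y,z):E_1\to\mathcal L(E_1,E_2)$, $x,y,z\in D$, with

$$Q(x,y,z)(y-z)=Q(x,y)-Q(x,z).$$

We use the Banach lemma [2]: if $\|I-A\|\le 1-C$ with $C>0$, then $A$ is invertible and $\|A^{-1}\|\le 1/C$.

**Theorem 3.** *Let $x_*\in D$ solve (1), and let $\Gamma=H'(x_*)^{-1}$ exist. Assume that for $x,y,z\in D$*

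$$\|\Gamma(F'(x)-F'(x_*))\|\le 2l_*^0\|x-x_*\|, \tag{3}$$

$$\|\Gamma(Q(x_*,x_*)-Q(x,x_*))\|\le a\|x-x_*\|, \tag{4}$$

$$\|\Gamma(Q(z,x_*)-Q(z,x))\|\le b\|x-x_*\|, \tag{5}$$

$$\|\Gamma(Q(x,x_*,y)-Q(z,x_*,y))\|\le q_*^0\|x-z\|. \tag{6}$$

*Put*

$$2p_*^0=a+b,\qquad r_0=\frac{1}{l_*^0+p_*^0+\sqrt{(l_*^0+p_*^0)^2+2q_*^0}},\qquad D_0=D\cap U(x_*,r_0),$$

*and assume that for $x,y,z\in D_0$*

$$\|\Gamma(F'(x)-F'(y))\|\le 2l_*\|x-y\|, \tag{7}$$

$$\|\Gamma(Q(x,x,y)-Q(z,x,y))\|\le q_*\|x-z\|. \tag{8}$$

*Let $U=U(x_*,r)\subset D$. Let $p_*=b$ or, more generally, let $p_*\ge0$ be any constant in the following weak form of (5):*

$$\|\Gamma(Q(z,x)-Q(z,x_*))(x-x_*)\|\le p_*\|x-x_*\|^2,\qquad x,z\in U. \tag{9}$$

*Suppose that $r\le r_*$, where*

$$r_*=\frac{2}{K+\sqrt{K^2+8(q_*+q_*^0)}},\qquad K=2(l_*^0+p_*^0)+l_*+p_*. \tag{10}$$

*Then, for all $x_{-2},x_{-1},x_0\in U$, the iterates (2) exist, stay in $U$ and converge to $x_*$, and*

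$$e_{n+1}\le\frac{l_*+p_*}{C_n}\,e_n^2+\frac{q_*}{C_n}\,(e_n+e_{n-2})\,e_{n-1}e_n,\qquad n\ge0, \tag{11}$$

*where $C_n=1-2(l_*^0+p_*^0)e_n-q_*^0(e_n+e_{n-2})e_{n-1}$.*

*Proof.* Translate $x_*$ to the origin and replace $F,Q$ by $\Gamma F,\Gamma Q$. Then $x_*=0$ and $F'(0)+Q(0,0)=I$. The radii $r_0$ and $r_*$ are the positive roots of

$$2(l_*^0+p_*^0)t+2q_*^0t^2=1\qquad\text{and}\qquad Kt+2(q_*+q_*^0)t^2=1,$$

so $r_*\le r_0$ and $U\subset D_0$.

Suppose that $x=x_n$, $y=x_{n-1}$, $z=x_{n-2}$ lie in $U$. By Definition 2, $Q(u,y)=Q(u,0)+Q(u,0,y)y$. Substituting this in (2) for $u=x$ and $u=z$ gives

$$A_n=F'(x)+Q(x,0)+[Q(z,x)-Q(z,0)]+R,\qquad R=[Q(x,0,y)-Q(z,0,y)]y. \tag{12}$$

By (6) and (8), $\|Q(u,0,y)-Q(0,0,y)\|\le\min\{q_*^0,q_*\}\|u\|$ for $u\in U$. Hence

$$\|R\|\le\min\{q_*^0,q_*\}(\|x\|+\|z\|)\|y\|.$$

First subtract $I=F'(0)+Q(0,0)$ from (12). By (3)–(5),

$$\|A_n-I\|\le(2l_*^0+a+b)\|x\|+\|R\|\le 1-C_n<1,$$

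so $A_n$ is invertible and $\|A_n^{-1}\|\le1/C_n$.

Next apply (12) to $x$ and subtract $H(x)=\int_0^1F'(tx)x\,dt+Q(x,0)x$:

$$A_nx_{n+1}=\int_0^1[F'(x)-F'(tx)]x\,dt+[Q(z,x)-Q(z,0)]x+Rx.$$

By (7) and (9), the first two terms have norms at most $l_*\|x\|^2$ and $p_*\|x\|^2$. This proves (11).

Finally, let $\rho=\max\{e_{-2},e_{-1},e_0\}<r$. Since $\rho<r_*$,

$$\theta=\frac{(l_*+p_*)\rho+2q_*\rho^2}{1-2(l_*^0+p_*^0)\rho-2q_*^0\rho^2}\in[0,1).$$

If $e_{n-2},e_{n-1},e_n\le\rho$, then (11) gives $e_{n+1}\le\theta e_n$. By induction all iterates exist and lie in $U$, and $e_n\le\theta^ne_0\to0$. □

The hypotheses of [1, Theorem 3] are (3)–(8) together with two further conditions, for $x,y\in D_0$:

$$\|\Gamma(Q(x,x_*)-Q(x,x))\|\le c\|x-x_*\|, \tag{13}$$

$$\|\Gamma(Q(x,x)-Q(x,y))\|\le d\|x-y\|. \tag{14}$$

Its conclusion is that of Theorem 3 with $p_*=c+d$ and $r=r_*$. The inclusion $U\subset D$, without which (2) is not defined, is tacit there. To obtain this value of $p_*$ we only have to check (9).

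**Corollary 4.** *Assume (3)–(8), (13) and (14), and let $U=U(x_*,r)\subset D_0$. Then (9) holds with $p_*=\min\{c,d\}+q_*r$. It holds with $p_*=c+d$ in each of the following cases:*

(i) *$b\le c+d$;*

(ii) *$Q(u,v)=\int_0^1Q'(v+t(u-v))\,dt$ on $D_0$, or $\dim E_1=1$;*

(iii) *$q_*r\le\max\{c,d\}$.*

*In these cases the conclusion of Theorem 3 holds with $p_*=c+d$ whenever $r\le r_*$. For $r=r_*$ it is the conclusion printed in [1].*

*Proof.* Normalize as before, and let $x,z\in U$. By (8), the operator $Q(z,x)-Q(z,0)=Q(z,0,x)x$ is within $q_*\|z\|\|x\|$ of its value at $z=0$. So the left side of (9) is at most $\|T\|+q_*r\|x\|^2$, where

$$T=[Q(0,x)-Q(0,0)]x=Q(x)-Q(0)-Q'(0)x.$$

Condition (14) gives $\|T\|\le d\|x\|^2$. Also $T=g(1)-g(0+)$ for $g(t)=(Q(tx)-Q(0))/t$, and $g'(t)=[Q(tx,tx)-Q(tx,0)]x/t$. Hence (13) gives $\|T\|\le c\|x\|^2$. This proves the first claim, and (iii) follows.

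Case (i) is immediate from (5). In case (ii) we have $Q(u,v)=Q(v,u)$, so by (14)

$$\|Q'(u)-Q'(v)\|\le\|Q(u,u)-Q(u,v)\|+\|Q(v,u)-Q(v,v)\|\le2d\|u-v\|$$

on $D_0$. In dimension one the divided difference is unique, so it too is the integral mean of $Q'$. Therefore

$$\|Q(z,x)-Q(z,0)\|\le\int_0^12d(1-t)\|x\|\,dt=d\|x\|,$$

and (9) holds even with $p_*=d$. □

**Corollary 5.** *Under the conditions of Theorem 3, solver (2) has R-order at least $\tau=1.839\ldots$, the positive root of $\tau^3=\tau^2+\tau+1$.*

*Proof.* The errors $e_n$, $n\ge0$, are nonincreasing, and $C_n$ is bounded away from zero. By (11), for a sufficiently large $M\ge1$ the numbers $\delta_n=Me_n$ satisfy

$$\delta_{n+1}\le\max\{\delta_n^2,\ \delta_n\delta_{n-1}\delta_{n-2}\},\qquad n\ge2.$$

Choose $N$ so that $\delta_{N+j}\le2^{-\tau^j}$ for $j=0,1,2$. Since $2\tau^j\ge\tau^{j+1}=\tau^j+\tau^{j-1}+\tau^{j-2}$, induction extends this bound to all $j$. □

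**Remark 6.** The regrouping in (12) is the one used in the invertibility step of [1]. What we add is its use for the error. The separate error computation in [1] ends with the term

$$q_*\|x_n-x_{n-2}\|\,\|x_n-x_{n-1}\|\,e_n.$$

To pass from this to (11), one must replace $\|x_n-x_{n-1}\|$ by $e_{n-1}$, whereas the triangle inequality gives $e_n+e_{n-1}$. With that step repaired, the computation yields (11) on $U(x_*,r)$ with $p_*=c+d+2q_*r$. Under the same hypotheses, Corollary 4 gives the better value $\min\{c,d\}+q_*r$.

**Remark 7.** The conditions of [8], as quoted in [1, Remark 5], are Lipschitz conditions on all of $D$ with constants $l_*^1,p_*^1,q_*^1$. They allow the choice

$$l_*^0=l_*=l_*^1,\qquad a=b=p_*=p_*^1,\qquad q_*^0=q_*=q_*^1.$$

Theorem 3 then gives the radius stated in [8],

$$\frac{2}{3(l_*^1+p_*^1)+\sqrt{9(l_*^1+p_*^1)^2+16q_*^1}},$$

which therefore needs no correction.

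## 3. NUMERICAL EXAMPLE

The following example satisfies every hypothesis of [1, Theorem 3] and violates its estimate. It uses the fact that divided differences are not unique in dimension two.

**Example 8.** Let $E_1=E_2=\mathbb R^2$ with the Euclidean norm, $D=U(0,1)$, $F(x)=x$ and $Q(x)=0$. Then $x_*=0$ and $\Gamma=I$. Put $\mathbf i=(1,0)$ and

$$\varphi(v)=\tfrac1{10}\sin\bigl(10\langle v,\mathbf i\rangle\bigr),\qquad \psi(v,w)=\int_0^1\nabla\varphi(w+t(v-w))\,dt.$$

We have $|\varphi(v)|\le\min\{0.1,\|v\|\}$, $\|\psi(v,w)\|\le1$ and $\langle\psi(v,w),v-w\rangle=\varphi(v)-\varphi(w)$. Define

$$Q(u,v)h=\varphi(v)\det(u-v,h)\,\mathbf i,$$

$$(Q(u,v,w)k)h=\bigl[\langle\psi(v,w),k\rangle\det(u-v,h)-\varphi(w)\det(k,h)\bigr]\mathbf i.$$

Taking $h=u-v$ in the first formula and $k=v-w$ in the second verifies Definitions 1 and 2. Moreover,

$$Q(u,0)=Q(u,u)=0,\qquad\|Q(u,v)\|=|\varphi(v)|\,\|u-v\|,$$

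and $Q(u,v,w)$ is $1$-Lipschitz in $u$. Thus (3)–(8), (13) and (14) hold on $D$ with

$$l_*^0=l_*=a=c=0,\qquad b=2,\qquad d=0.1,\qquad q_*^0=q_*=1.$$

For $p_*=c+d=0.1$, formula (10) gives $r_*=0.302\ldots$

Take $x_0=(t,0)$, $x_{-1}=0$ and $x_{-2}=(0,s)$, where $0<s,t<r_*$. Then $A_0=I+Q(x_{-2},x_0)$ and $A_0\mathbf i=(1-s\varphi(x_0))\mathbf i$. Hence

$$e_1=\frac{s\,t\,\varphi(x_0)}{1-s\varphi(x_0)}=s\,t^2(1+o(1)),\qquad t\to0.$$

The estimate printed in [1] asserts that $e_1\le0.1\,t^2/(1-2t)$. It fails for every $s\in(0.1,r_*)$ and all small $t$. By continuity it also fails when $x_{-1}$ is moved slightly away from $x_*$. Here $\max\{c,d\}/q_*=0.1$, so the bound on $r$ in case (iii) of Corollary 4 is sharp.

Table 1 gives the values for $s=0.25$ and $t=0.01$. The last column uses $r=0.26$, which is below the corresponding radius (10).

| True error $e_1$ | Bound (11) with $p_*=c+d$ | Bound (11) with $p_*=\min\{c,d\}+q_*r$ |
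|---|---|---|
| $2.50\cdot10^{-5}$ | $1.02\cdot10^{-5}$ | $2.65\cdot10^{-5}$ |

Table 1. The first error in Example 8, with the published and the corrected bound.

## 4. CONCLUSIONS

Identity (12) suffices for the local analysis of solver (2). Subtracting $H'(x_*)$ from it gives invertibility, and applying it to $x_n-x_*$ gives the error. This proves [1, Theorem 3] as printed in the cases of Corollary 4, and with a corrected $p_*$ for arbitrary divided differences. Example 8 shows that a correction is necessary.

The example refutes the published estimate, but not convergence on the published ball. We have not decided whether, for arbitrary divided differences, the iterates converge from all starting points in that ball.
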